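# The Adaptive Complexity of Exactly Maximizing a Gross Substitutes Valuation Is Subpolynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a gross substitutes function can be maximized *exactly* under a cardinality constraint in $n^{o(1)}$ adaptive rounds. Our main result is a randomized polynomial-time algorithm that finds an optimal set of $k$ out of $n$ items in $\lceil\log_2(n/k)\rceil\cdot 2^{\mathcal O(\sqrt{\log k\log\log k})}$ rounds of value queries. The greedy algorithm needs $k$ rounds, and earlier low adaptivity algorithms are approximate. The algorithm only compares sets of size $k$, so the bound does not depend on the magnitude of the values. As a consequence, a gross substitutes demand query can be answered in $n^{o(1)}$ rounds of value queries. We also show that queries to non-feasible sets do not help with exact maximization, which gives an unconditional lower bound of $\Omega(\log n/\log\log n)$ rounds.

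## 1 Introduction

This paper concerns the number of sequential rounds needed to find an optimal bundle for a gross substitutes valuation. These valuations guarantee the existence of equilibrium prices for indivisible items [11]. In discrete optimization they are known as $M^\natural$-concave functions [8, 14], and their restrictions to sets of a fixed size are valuated matroids [6]. Their basic algorithmic property is that the greedy algorithm is exactly optimal [5]. This is how a buyer's demand at given prices is computed from value queries; see [15] for a survey.

Greedy is highly sequential. In the *adaptive complexity* model of Balkanski and Singer [2], where each round consists of polynomially many parallel queries, it takes $k$ rounds to select $k$ items. Kupfer, Qian, Balkanski and Singer [12] asked how many rounds an optimal or near-optimal solution requires. They obtained a $1-\epsilon$ approximation in $\mathcal O(\log(n)/\epsilon^3)$ rounds, and a lower bound of $\Omega(\log n/\log\log n)$ rounds for algorithms whose queries have size $\mathcal O(k)$.

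Exact optimization, the property that sets gross substitutes apart, was left open. It cannot be reached by taking $\epsilon$ small, since the best two solutions may be arbitrarily close in value. A basis of a matroid can be found with one round of rank queries [10]. For general gross substitutes, we know of no earlier exact algorithm with $\mathcal O(k^{1-\alpha})$ rounds for any constant $\alpha>0$, even when $n=2k$.

The neighboring problems all require polynomially many rounds. This is the case for matching the $1-1/e$ guarantee of greedy on submodular functions [13]. Matroid intersection with rank oracles needs $\tilde\Omega(n^{1/3})$ rounds [4], and hence so does exact maximization of gross substitutes under a matroid constraint. Finding a basis with an independence oracle also needs $\tilde\Omega(n^{1/3})$ rounds [10], and this is a demand query for an $M^\natural$-concave function that may take the value $-\infty$.

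> *Does exact maximization of gross substitutes also require polynomially many rounds?*

**Main results.** We show that it does not. An optimal set of size $k$ can be found with high probability in

$$\lceil\log_2(n/k)\rceil\cdot 2^{\mathcal O(\sqrt{\log k\log\log k})}\;\le\; k^{o(1)}\log n$$

rounds (Theorem 3). The algorithm does not need monotonicity, queries only sets of size $k$, and never returns a wrong answer. It follows that a demanded bundle at any prices, and the entire sequence of choices made by greedy, can be computed in $n^{o(1)}$ rounds (Corollary 1).

We also show that, for exact maximization, the lower bound of [12] holds with no restriction on the queries (Theorem 4). For $k=\log^4 n$ the two results determine the adaptive complexity to be $(\log n)^{1\pm o(1)}$. For large $k$, we do not settle whether polylogarithmically many rounds suffice.

### 1.1 Technical Overview

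**The algorithm.** For any set $Q$ of size $k-r$, the best $r$ elements to add to $Q$ all belong to the optimal solution. So we can solve many subproblems of rank $r$ in parallel and keep everything they find. The difficulty is that they may all find the same $r$ elements. For $k=\Theta(n)$ and a parameter $L$, we construct $\mathrm{poly}(L,\log n)$ subproblems of rank $\mathcal O(n/L)$ that together find $\Omega(n/\log n)$ *distinct* elements. The construction takes $\mathrm{poly}(L,\log n)$ rounds and solves none of the subproblems. Each level of recursion then shrinks the instance by a factor $L$ at a polylogarithmic multiplicative cost.

We first select disjoint blocks of elements. Every element $c$ of a block $W$ has an inverse polynomial chance of being a better addition to a random set than all elements outside $W$. If the sets that witness this, for all $c\in W$, contain a common set $Q$, then the best completion of $Q$ has $\Omega(|W|/\log n)$ elements in $W$. Disjoint blocks then yield distinct elements.

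Independent witnesses have very little in common, so the main step is to steer them all toward one reference set. We show that a random set can be moved into any event of inverse polynomial probability by changing a small *shared* random set of coordinates and a few further coordinates that depend on the event. The shared coordinates handle events like majority, which need many changes but no particular ones. The others handle events that hinge on specific elements.

The steering procedure builds on the computational concentration algorithm of Etesami, Mahloujifar and Mahmoody [7]. From it we take the ideas of tracking a conditional probability, overriding coordinates of large multiplicative influence, and aborting when the probability becomes small. Resampling in a random fraction of the steps resembles $p$-tampering [1]. The algorithm of [7] changes $\tilde{\mathcal O}(\sqrt n)$ coordinates that depend on the event, and it visits the coordinates one at a time. Here both the number of such coordinates and the number of rounds must be $n^{o(1)}$.

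**Lower bound.** We extend a function on sets of size $k$ to a monotone gross substitutes function whose value at any set is determined by a nearby set of size $k$. Queries of other sizes then reveal nothing new.

## 2 Preliminaries

An algorithm is *$r$-adaptive* if it makes polynomially many value queries in $r$ batches, where each batch depends only on the answers to earlier ones. We write $S+a$ and $S-a$ for $S\cup\{a\}$ and $S\setminus\{a\}$. A $k$-set is a set of size $k$.

An *instance* of *rank* $k$ is a real-valued function $f$ on the $k$-subsets of a ground set $N$, with $|N|=n$, that has the following property. For all $k$-sets $A,B$ and $a\in A\setminus B$, there is $b\in B\setminus A$ with

$$f(A)+f(B)\le f(A-a+b)+f(B+a-b). \tag{1}$$

Every gross substitutes function $f:2^N\to\mathbb R$ satisfies (1) for every $k$ ([15]; see [12, Lemma 1]). This is the only property that the algorithm uses.

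Adding an additive function preserves (1). We number the elements and add $\theta\sum_{i\in S}2^{-i}$ to $f(S)$ for a sufficiently small $\theta>0$, so that all values are distinct. Since the algorithm only compares values, this amounts to breaking ties lexicographically.

For $Q\subseteq U\subseteq N$ with $|Q|\le k\le |U|$, let $\mathrm{Opt}(Q,U)$ be the best $k$-set $B$ with $Q\subseteq B\subseteq U$. Our goal is $S^\star=\mathrm{Opt}(\emptyset,N)$. Two operations preserve (1).

- The *minor* $(Q,U)$ is the function $T\mapsto f(Q\cup T)$ on $U\setminus Q$, of rank $k-|Q|$. To *contract* $Q$ is to pass to the minor $(Q,N)$.
- The *dual* is the function $T\mapsto f(N\setminus T)$, of rank $n-k$. Its optimum is $N\setminus S^\star$.

For a $(k-1)$-set $S$, we say that $c$ *beats $U$ at $S$* if $c\notin S$ and $f(S+c)\ge f(S+e)$ for all $e\in U\setminus S$. The next lemma collects standard consequences of (1). Part (a) is a form of Shioura's minimizer cut theorem [16], and it does not require $S\subseteq U$. The proof is in Appendix A.

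**Lemma 1.** *Let $Q\subseteq U\subseteq U'\subseteq N$ with $|Q|\le k\le|U|$.*

*(a) If $c\in U$ beats $U$ at some $(k-1)$-set $S\supseteq Q$, then $c\in\mathrm{Opt}(Q,U)$.*

*(b) $\mathrm{Opt}(Q,N)\setminus Q\subseteq S^\star$.*

*(c) $\mathrm{Opt}(Q,U')\cap U\subseteq \mathrm{Opt}(Q,U)$.*

We write $X\sim V$ for a random subset of $V$ that contains each element independently with probability $1/4$. For $V\subseteq N$, Chebyshev's inequality gives

$$\Pr[\,|X|>3n/8\,]\le 12/n. \tag{2}$$

For $|T|\le j\le n$, the set $\mathrm{pad}_j(T)$ consists of $T$ and the $j-|T|$ lowest-numbered elements of $N\setminus T$.

## 3 $n^{o(1)}$ Rounds Suffice for an Optimal Solution

We first analyze two subroutines. FREQUENT WINNERS selects a block, and STEERING aligns the witnesses of its elements. The main algorithm combines them to split an instance into small subproblems that can be solved in parallel.

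### 3.1 FREQUENT WINNERS Analysis

Define $\mathrm{win}_{c,W}(T)=1$ if $|T|\le k-1$ and $c$ beats $N\setminus W$ at $\mathrm{pad}_{k-1}(T)$, and $\mathrm{win}_{c,W}(T)=0$ otherwise. For a given $T$, one round of at most $n$ queries determines this bit for all $c$ and $W$. The bit can only increase when $W$ grows.

The subroutine repeatedly selects the remaining element that wins most often. Its input $J$ will be the union of the earlier blocks. Proofs for this section appear in Appendix B.

---

**Algorithm 1** FREQUENT WINNERS

1. Input $J\subseteq N$ and a block size $w$
2. Draw $w$ batches, each of $n^3$ independent sets $X\sim N\setminus J$
3. In one round, make the queries that determine $\mathrm{win}_{\cdot,\cdot}(J\cup X)$ for all these sets
4. $W\leftarrow\emptyset$
5. **for** $j=1,\dots,w$: add to $W$ an element $c\notin J\cup W$ that maximizes the average of $\mathrm{win}_{c,W}(J\cup X)$ over batch $j$
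6. **return** $W$

---

**Lemma 2.** *Let $n$ be sufficiently large, $k\ge n/2$, $|J|\le n/16$ and $w\le n-k$. With probability at least $1/2$, the output $W$ of* FREQUENT WINNERS *satisfies*

$$\mathbb E_{X\sim N\setminus J}\,[\mathrm{win}_{c,W}(J\cup X)]\ge \frac1{4n}\qquad\text{for all }c\in W. \tag{3}$$

An element of $W$ need not be optimal, since it may always lose to other elements of $W$. However, rare wins certify that many elements of $W$ are optimal.

Fix a set $Q$ and an integer $t\ge1$. We say that $c\in W$ is *$t$-supported by $Q$* if, with probability at least $2^{-t}$ over $Y\sim W$, there exists a $(k-1)$-set $S\supseteq Q\cup Y$ at which $c$ beats $N\setminus W$.

**Theorem 1.** *Let $|Q|<k$ and $|W|\le n-k$. If $v$ elements of $W$ are $t$-supported by $Q$, then $\mathrm{Opt}(Q,N)$ contains at least $v/(8t)$ elements of $W\setminus Q$.*

The proof is a sampling argument in the spirit of Karger's for matroids [9], combined with the amplification of monotone events in [3]. Under (3), every element of $W$ is $\mathcal O(\log n)$-supported by $Q=\emptyset$. To get a small subproblem, we need a similar statement with $|Q|$ close to $k$.

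### 3.2 STEERING Analysis

This section does not involve $f$. Let $|V|\le n$ and $h:2^V\to[0,1]$. We assume that in one round we can obtain, for any list of sets $X$, independent bits with means $h(X)$. Given $\rho,\tau\in(0,1]$, set

$$\delta=\frac{\rho}{100},\qquad \eta=\frac{\delta}{260},\qquad \zeta=\frac{\eta^2\tau}{40},\qquad m=\left\lceil \eta^{-2}\ln\frac{20}{\tau}\right\rceil. \tag{4}$$

A *partial assignment* $y$ fixes the membership bits of some elements of $V$. Let $h(y)$ be the expectation of $h(X)$ for $X\sim V$ conditioned on $y$. The procedure uses an empirical estimate $\hat h(y)\in[0,1]$ from $\mathcal O(\zeta^{-2}\log(nm))$ samples. Each estimate is computed when first needed and then stored.

A *run* starts from a partial assignment $y$. It is given an ordering of the unassigned elements and a proposed bit for each of them. It sets $a=\hat h(y)$ and $z=y$, and repeatedly applies the first of these rules that fits.

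1. If $\hat h(z)\le(1-\eta)a$, stop. The run *falls*.
2. If $z$ assigns all of $V$, stop. The run *finishes*.
3. If some bit for the next element $e$ would make $\hat h$ at least $(1+\eta)a$, extend $z$ by the smallest such bit and stop. The run *rises*, and $e$ is its *pivot*.
4. Extend $z$ by the proposed bit of the next element.

The *length* of a run is the number of elements it assigns. A run of any length takes one round: we estimate $h$ in parallel at every prefix of the proposed assignment, extended by either bit for the next element.

The procedure receives a reference set $X_0$ and an ordering $\pi$ of $V$. It usually copies $X_0$, working from the front of $\pi$. Occasionally it works from the back of $\pi$ and takes the best of five random attempts.

---

**Algorithm 2** STEERING

1. Input $h$, $X_0$, $\pi$, $\rho$, $\tau$
2. $y\leftarrow$ the empty assignment, $Z\leftarrow\emptyset$
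3. **for** $m$ stages **do**
   - **if** $\hat h(y)<\tau/20$, **return** $Z$
   - With probability $1-\delta$ (a *front stage*): perform and keep one run from $y$, in the order $\pi$, with proposed bits given by $X_0$
   - Otherwise (a *back stage*): perform five runs from $y$, in the reverse of the order $\pi$, with fresh independent proposed bits of mean $1/4$. Keep the shortest run that does not fall, or the longest run if all five fall. Break ties by index
   - Set $y$ to the final assignment of the kept run, and add its pivot, if any, to $Z$
   - **if** the kept run finishes, **return** $Z$
4. **return** $Z$

---

**Theorem 2.** STEERING *uses at most $m+1$ rounds and $\mathrm{poly}(n,1/\rho,1/\tau)$ samples, and returns a set $Z$ with $|Z|\le m$. Suppose that $\mathbb E_{X\sim V}[h(X)]\ge\tau$, that $X_0\sim V$, and that $\pi$ is an independent uniformly random ordering. Let $R$ be the last $\min\{\lfloor\rho n\rfloor,|V|\}$ elements of $\pi$. Then, with probability at least $1/2$, there is $X\subseteq V$ with*

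$$h(X)\ge\tau/40\qquad\text{and}\qquad X\triangle X_0\subseteq R\cup Z.$$

The important features are that $R$ does not depend on $h$ and that $m=\mathcal O(\rho^{-2}\log(2/\tau))$.

In expectation, a front stage decreases $\log\hat h$ by $\mathcal O(\eta^2)$, while a back stage increases it by $\Omega(\eta)$. Rare back stages therefore suffice for an upward drift, which bounds the number of stages. Since $\pi$ is random, runs from its two ends have the same expected length, so back stages consume only a small part of $\pi$. The proof is in Appendix C.

### 3.3 The Exact Algorithm for Gross Substitutes

We now combine the two subroutines. Proofs for this section appear in Appendix D.

**Splitting an instance.** For an integer $L$, let

$$r=\Big\lfloor\frac n{2L}\Big\rfloor,\qquad \rho=\frac1{8L},\qquad\tau=\frac1{4n},\qquad w=\Big\lfloor\frac{\rho n}{m}\Big\rfloor,\qquad b=\Big\lfloor\frac n{16w}\Big\rfloor,$$

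where $m$ is given by (4).

---

**Algorithm 3** SPLIT

1. **for** $i=1,\dots,b$: let $J_i=W_1\cup\dots\cup W_{i-1}$ and $W_i\leftarrow$ FREQUENT WINNERS$(J_i,w)$
2. **for** each $i$ in parallel **do**
   - Let $V=N\setminus(J_i\cup W_i)$. Draw $X_0\sim V$ and a random ordering $\pi$ of $V$. Let $R$ be the last $\lfloor\rho n\rfloor$ elements of $\pi$
   - For each $c\in W_i$ in parallel, $Z_c\leftarrow$ STEERING$(h_c,X_0,\pi,\rho,\tau)$, where $h_c(X)=\mathbb E_{Y\sim W_i}[\mathrm{win}_{c,W_i}(J_i\cup X\cup Y)]$
   - $A\leftarrow R\cup W_i\cup\bigcup_{c\in W_i}Z_c$ and $T_0\leftarrow J_i\cup(X_0\setminus A)$
   - $Q_i\leftarrow\mathrm{pad}_{k-r}(T_0)$ if $|T_0|\le k-r$, and $Q_i\leftarrow\mathrm{pad}_{k-r}(\emptyset)$ otherwise
3. **return** $Q_1,\dots,Q_b$

---

**Lemma 3.** *Let $L$ be sufficiently large, $n\ge L^4$ and $n/2\le k\le n-r$. Then* SPLIT *runs in polynomial time and $\mathcal O(L^3\log n)$ rounds. It returns $b=\mathcal O(L^3\log n)$ sets of size $k-r$ such that*

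$$\mathbb E\,\Big|\bigcup_{i=1}^b\big(\mathrm{Opt}(Q_i,N)\setminus Q_i\big)\Big|\ \ge\ \frac{n}{2048\,\lceil\log_2(160n)\rceil}.$$

**Tournaments.** The minors $(Q_i,N)$ have small rank but many elements. An *$s$-tournament* reduces an instance of rank at most $s$ to instances with at most $2s$ elements. It partitions the ground set into groups of size $s$, with at most one smaller group. At each level it pairs up the groups, leaving at most one unpaired, and replaces each pair by the optimum of its union.

By Lemma 1(c), no optimal element is ever discarded. So for $n>s$ the last remaining group is the optimum. There are $\lceil\log_2(n/s)\rceil$ levels and fewer than $n/s$ subproblems.

**The recursion.** Let $\bar n$ bound the number of elements at the top of the recursion, and fix

$$L=\big\lceil 2^{\sqrt{\log_2\bar n\,\log_2\log_2\bar n}}\big\rceil$$

for all recursive calls. We may assume that $\bar n$ exceeds a large constant, since smaller instances can be solved by line 3 below alone. The symbols $N,n,k$ always refer to the current instance, and tournaments solve their subproblems by calling GSEXACT.

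---

**Algorithm 4** GSEXACT

1. Input an instance with at most $\bar n$ elements
2. **while** $n>L^4$ **do**
   - **if** $k<n/2$, replace the instance by its dual
   - $r\leftarrow\lfloor n/(2L)\rfloor$
   - **if** $n-k<r$, solve the dual by an $r$-tournament, take the complement, and go to line 4
   - $Q_1,\dots,Q_b\leftarrow$ SPLIT
   - For all $i$ in parallel, solve the minor $(Q_i,N)$ by an $r$-tournament
   - Contract $\bigcup_i(\mathrm{Opt}(Q_i,N)\setminus Q_i)$
3. **while** $k>0$: take any $(k-1)$-set $S$ and contract the element that beats $N$ at $S$
4. Undo the contractions and dualizations, and **return** the resulting set

---

**Lemma 4.** GSEXACT *only returns the optimum. It can be truncated so that it uses $\mathrm{poly}(\bar n)$ time and $2^{\mathcal O(\sqrt{\log\bar n\log\log\bar n})}$ rounds, and reports failure with probability at most $1/2$.*

We can now state the main result. Instances with $k<4$ are solved by enumeration in one round.

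**Theorem 3.** *Let $f$ be a gross substitutes function, or any real-valued function on $k$-sets that satisfies (1), and let $4\le k<n$. There is a randomized polynomial-time algorithm with adaptivity*

$$\lceil\log_2(n/k)\rceil\cdot2^{\mathcal O(\sqrt{\log k\log\log k})}$$

*that returns a $k$-set of maximum value with probability at least $1-n^{-2}$, and otherwise reports failure. It accesses $f$ only by comparing the values of $k$-sets.*

*Proof.* Run a $k$-tournament. Solve each of its subproblems by $\lceil3\log_2n\rceil$ independent parallel copies of the truncated GSEXACT with $\bar n=2k$. By Lemma 4, all copies for a given subproblem fail with probability at most $n^{-3}$. There are fewer than $n$ subproblems, arranged in $\lceil\log_2(n/k)\rceil$ levels. Every query to a minor or a dual is a query to a $k$-set of the original instance. $\square$

For monotone $f$, the returned set is optimal under the constraint $|S|\le k$.

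**Corollary 1.** *For any gross substitutes function $f:2^N\to\mathbb R$ and prices $p\in\mathbb R^N$, a set maximizing $f(S)-\sum_{i\in S}p_i$ can be found with probability at least $1-1/n$ in $2^{\mathcal O(\sqrt{\log n\log\log n})}$ rounds. The same holds for the full sequence of elements selected by greedy with lexicographic tie-breaking.*

*Proof.* The function $f(S)-\sum_{i\in S}p_i$ satisfies (1). Apply Theorem 3 for all $k$ in parallel and take the best of the resulting sets. For the second claim, the first $k$ choices of greedy on the perturbed function form its unique optimal $k$-set [5, 15]. $\square$

## 4 Lower Bound

The multi-round lower bound of [12] assumes that queries have size $\mathcal O(k)$. For exact maximization, the following lemma removes this assumption. Proofs for this section appear in Appendix E.

**Lemma 5.** *Let $g$ be an instance of rank $k$ with values in a known interval $[0,M-1]$. There is a strictly increasing gross substitutes function $f$ with $f(\emptyset)=0$ such that $f-g$ is constant on $k$-sets. Each value $f(S)$ can be computed from the values of $g$ at two $k$-sets that depend only on $S$.*

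**Theorem 4.** *For $k=\log^4n$, every algorithm that exactly maximizes monotone gross substitutes functions under the constraint $|S|\le k$ with constant probability needs $\Omega(\log n/\log\log n)$ rounds, even if it may query sets of any size.*

For this value of $k$, Theorem 3 uses $(\log n)^{1+o(1)}$ rounds, whereas greedy uses $\log^4n$.

## Broader Impact

Many auction and equilibrium algorithms are stated in terms of demand queries. By Corollary 1, for gross substitutes bidders each round of demand queries can be replaced by $n^{o(1)}$ rounds of value queries.

The result is theoretical, and the polynomial bounding the number of queries has large degree. As usual in the adaptive complexity model, we count rounds of queries. Line 5 of Algorithm 1 makes no queries but is computed sequentially, so we do not claim the same bound for circuit depth.

## A Missing Proofs from Section 2

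*Proof of Lemma 1.* (a) Let $B=\mathrm{Opt}(Q,U)$ and suppose $c\notin B$. Apply (1) to $S+c$, $B$ and $c$. This gives $e\in B\setminus(S+c)$ with

$$f(S+c)+f(B)\le f(S+e)+f(B+c-e).$$

Since $e\in U\setminus S$, we have $f(S+e)\le f(S+c)$. Since $Q\subseteq S$, we have $e\notin Q$, so $Q\subseteq B+c-e\subseteq U$ and $f(B+c-e)<f(B)$. Together these contradict the displayed inequality.

(b) An element $c\in\mathrm{Opt}(Q,N)\setminus Q$ beats $N$ at $\mathrm{Opt}(Q,N)-c$. Apply (a) to the pair $(\emptyset,N)$.

(c) Let $c\in\mathrm{Opt}(Q,U')\cap U$. If $c\in Q$ there is nothing to prove. Otherwise $c$ beats $U'$, and hence $U$, at the set $\mathrm{Opt}(Q,U')-c$, which contains $Q$. Apply (a). $\square$

## B Missing Proofs for FREQUENT WINNERS (Section 3.1)

### B.1 Proof of Lemma 2

Condition on the first $j-1$ batches. This fixes the current set $W$. By (2), with probability at least $1/2$ we have $|J\cup X|\le7n/16\le k-1$.

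In that case let $S=\mathrm{pad}_{k-1}(J\cup X)$. Since $|N\setminus S|=n-k+1>|W|$, the set $N\setminus(S\cup W)$ is nonempty. Its best element beats $N\setminus W$ at $S$ and is not in $J$. Hence some $c\notin J\cup W$ has $\mathbb E[\mathrm{win}_{c,W}(J\cup X)]\ge1/(2n)$.

By Hoeffding's inequality, the averages over batch $j$ are all within $1/(8n)$ of their expectations, except with probability $2ne^{-n/32}$. The selected element then has expectation at least $1/(2n)-2/(8n)=1/(4n)$. This remains true as $W$ grows. A union bound over $j$ gives failure probability at most $2n^2e^{-n/32}\le1/2$. $\square$

### B.2 Proof of Theorem 1

For $Y\subseteq W$ let $U_Y=(N\setminus W)\cup Q\cup Y$. This set contains $Q$ and has at least $k$ elements. For a supported element $c$, which necessarily lies outside $Q$, define

$$\mathcal D_c=\{Y\subseteq W:\ c\in\mathrm{Opt}(Q,U_Y+c)\}.$$

By Lemma 1(c), $\mathcal D_c$ is closed under taking subsets. Whether $Y\in\mathcal D_c$ does not depend on whether $c\in Y$.

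Suppose that $c$ beats $N\setminus W$ at some $S\supseteq Q\cup Y$. Then $c$ also beats $U_Y+c$ at $S$, so $Y\in\mathcal D_c$ by Lemma 1(a). Therefore $\Pr_{Y\sim W}[Y\in\mathcal D_c]\ge2^{-t}$.

Let $Y_1,\dots,Y_t$ be independent random subsets of $W$, each containing every element independently with probability $1/(4t)$. Their union contains every element independently with probability at most $1/4$. Since $\mathcal D_c$ is closed under subsets,

$$2^{-t}\le\Pr[Y_1\cup\dots\cup Y_t\in\mathcal D_c]\le\Pr[Y_1\in\mathcal D_c]^t.$$

So $\Pr[Y_1\in\mathcal D_c]\ge1/2$. This event is independent of the event $c\in Y_1$, and when both occur we have $c\in\mathrm{Opt}(Q,U_{Y_1})$. Summing over the supported elements, there is a set $Y$ for which $\mathrm{Opt}(Q,U_Y)$ has at least $v/(8t)$ elements in $W\setminus Q$.

The complement of $W\setminus Q$ is $U_\emptyset$, which is contained in $U_Y$. By Lemma 1(c),

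$$\mathrm{Opt}(Q,N)\cap U_\emptyset\subseteq\mathrm{Opt}(Q,U_Y)\cap U_\emptyset.$$

Both optima have $k$ elements. Hence $\mathrm{Opt}(Q,N)$ has at least as many elements in $W\setminus Q$ as $\mathrm{Opt}(Q,U_Y)$ does. $\square$

## C Missing Proofs for STEERING (Section 3.2)

### C.1 Lemmas for the Proof of Theorem 2

We first deal with estimation errors. Imagine that the table of all estimates $\hat h(y)$ is drawn in advance, independently of the other randomness. The procedure consults $\mathcal O(nm)$ entries, and each entry is independent of the past when it is first consulted. By Hoeffding's inequality and a union bound, all consulted entries have error at most $\zeta$, except with probability $1/10$.

For the analysis, replace every entry with larger error by its true value. This changes the execution with probability at most $1/10$. From now on we condition on the corrected table, so $\hat h$ is a fixed function with $|\hat h-h|\le\zeta$ everywhere.

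Define the *score* $\xi$ of a run to be $\eta$ if it rises or finishes, and $\hat h(z)/a-1$ if it falls at $z$. A run that does not finish ends with $\hat h(z)\ge(1+\xi)a$.

**Lemma 6.** *Consider a run with $a\ge\tau/20$, any fixed ordering, and independent proposed bits of mean $1/4$. Then $\xi\in\{\eta\}\cup[-8\eta,-\eta]$ and $\mathbb E[\xi]\ge-\eta^2$. The run falls with probability at most $0.51$.*

*Proof.* Note that $2\zeta/a\le\eta^2$.

Suppose the run falls, so that $\xi\le-\eta$. Its last assignment was made by rule 4, using a bit of probability $q\ge1/4$. Before that assignment, $\hat h$ exceeded $(1-\eta)a$. The other bit would have given $\hat h<(1+\eta)a$. The value of $h$ before an assignment is the weighted average of its two possible values afterwards, so

$$1-\eta<q(1+\xi)+(1-q)(1+\eta)+\eta^2.$$

Thus $\xi>\eta-(2\eta+\eta^2)/q\ge-8\eta$.

Now let $z^-$ be the final assignment of the run, with the pivot left unassigned if there is one. Along the proposed bits, $h$ is a martingale, and $z^-$ is reached at a bounded stopping time. Hence $\mathbb E[h(z^-)]=h(y)$. Rule 4 only produces assignments with $\hat h<(1+\eta)a$, so $\xi\ge\hat h(z^-)/a-1$ in every case. Therefore $\mathbb E[\xi]\ge-2\zeta/a\ge-\eta^2$.

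Finally, if $\phi$ is the probability of falling, then $-\eta^2\le\mathbb E[\xi]\le\eta(1-2\phi)$. So $\phi\le(1+\eta)/2\le0.51$. $\square$

Let $\mathcal H_j$ record the types of the first $j$ stages and their kept runs, including the elements assigned, their order and their bits. It does not include the discarded runs or the look-ahead used to perform a run in one round.

**Lemma 7.** *Conditioned on $\mathcal H_j$, the order in which $\pi$ lists the unassigned elements is uniformly random. Their bits in $X_0$ are independent of this order and of each other, and have mean $1/4$.*

*Proof.* We use induction on $j$. Fix the type of the stage and, for a back stage, all five sets of proposed bits. The event that a run stops with length at most $\ell$, and its outcome in that case, depend only on the first $\ell$ elements of its ordering and their proposed bits.

Suppose the kept run has length $\ell$. In a front stage, its outcome is therefore determined by the first $\ell$ unassigned elements and their bits in $X_0$.

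In a back stage, either the kept run is the shortest one that does not fall, or all five runs fall with length at most $\ell$. In both cases the choice of the kept run and its outcome are determined by the last $\ell$ unassigned elements.

So in either type of stage, the outcome is unchanged if we permute the elements that remain unassigned or alter their bits in $X_0$. The claim follows. $\square$

### C.2 Proof of Theorem 2

Each stage takes one round and adds at most one element to $Z$. One more round gives the initial estimate. This proves the resource bounds. It remains to show that, with good probability, some kept run finishes and the back stages stay inside $R$.

**Some kept run finishes.** Condition on $\mathcal H_{j-1}$ and suppose that stage $j$ performs its runs. Let $\xi_j$ be the score of the kept run.

In a front stage, $\mathbb E[\xi_j]\ge-\eta^2$ by Lemmas 6 and 7. In a back stage, the five runs are independent given the ordering, so all five fall with probability at most $0.51^5<1/18$. In that type of stage, $\mathbb E[\xi_j]\ge\eta-9\eta/18=\eta/2$. Combining the two cases,

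$$\mathbb E[\xi_j\mid\mathcal H_{j-1}]\ge\delta\eta/2-\eta^2=129\eta^2.$$

Since $|\xi_j|\le8\eta\le1/2$, we have $(1+\xi_j)^{-1}\le1-\xi_j+2\xi_j^2\le1-\xi_j+128\eta^2$. Hence

$$\mathbb E[(1+\xi_j)^{-1}\mid\mathcal H_{j-1}]\le1-\eta^2.$$

Let $\Phi_0=1$. Let $\Phi_j=\prod_{i\le j}(1+\xi_i)^{-1}$ if stage $j$ performs its runs, and $\Phi_j=0$ otherwise. Then $\Phi$ is a nonnegative supermartingale with $\mathbb E[\Phi_j]\le(1-\eta^2)^j$.

The initial estimate is at least $\tau-\zeta\ge\tau/2$. So after $j$ stages in which no kept run finished,

$$\hat h(y)\ge\frac{\tau}{2\Phi_j}.$$

The procedure can end without a finishing run in two ways.

- It stops because $\hat h(y)<\tau/20$. Then some $\Phi_j$ exceeds $10$. By the maximal inequality for nonnegative supermartingales, this has probability at most $1/10$.
- It performs all $m$ stages. Since $\hat h\le1$, this forces $\Phi_m\ge\tau/2$. By Markov's inequality, this has probability at most $2e^{-\eta^2m}/\tau\le1/10$.

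In every other case, $y$ ends as a complete assignment. It describes a set $X$ with

$$h(X)\ge(1-\eta)\tau/20-\zeta\ge\tau/40.$$

**The back stages stay inside $R$.** Given $\mathcal H_{j-1}$, let $\lambda_j$ be the expected length of a single run from the current $y$, with a uniformly random ordering and independent proposed bits of mean $1/4$. Set $\lambda_j=0$ if stage $j$ performs no runs.

By Lemma 7, a front stage assigns $\lambda_j$ elements in expectation. Each of the five runs of a back stage also has expected length $\lambda_j$, so a back stage assigns at most $5\lambda_j$ elements in expectation.

Front stages assign at most $n$ elements in total, so $(1-\delta)\sum_j\mathbb E[\lambda_j]\le n$. The expected number of elements assigned in back stages is therefore at most

$$5\delta\sum_j\mathbb E[\lambda_j]\le\frac{5\delta n}{1-\delta}\le\frac{\rho n}{10}.$$

These elements form a suffix of $\pi$. By Markov's inequality, they all lie in $R$ except with probability $1/10$. Every element assigned in a front stage either agrees with $X_0$ or is a pivot. Thus $X\triangle X_0\subseteq R\cup Z$.

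Including the estimation errors, the total failure probability is at most $4/10$. $\square$

## D Missing Proofs for GSEXACT (Section 3.3)

### D.1 Proof of Lemma 3

**Parameters.** We have $m=\mathcal O(L^2\log n)$. Since $n\ge L^4$ and $L$ is large, $\rho n/m\ge1$. It follows that

$$1\le w\le r\le n-k,\qquad b\le mL=\mathcal O(L^3\log n),\qquad n/32\le bw\le n/16.$$

Line 1 takes $b$ rounds. A bit with mean $h_c(X)$ is obtained in one round by sampling $Y$, so line 2 takes $m+1$ rounds. The total time is polynomial in $n$. For every block,

$$|A|\le\rho n+w+wm\le3\rho n\le r-1.$$

**Many elements are supported.** Fix $i$ and let $t=\lceil\log_2(160n)\rceil$. Since $|J_i|\le n/16$, Lemma 2 shows that $(J_i,W_i)$ satisfies (3) with probability at least $1/2$. Condition on such a pair. Then $\mathbb E_{X\sim V}[h_c(X)]\ge\tau$ for every $c\in W_i$.

Fix $c\in W_i$. By Theorem 2 and (2), the following two statements hold together with probability at least $1/2-12/n\ge1/4$:

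- $|X_0|\le3n/8$;
- there is $X\subseteq V$ with $h_c(X)\ge1/(160n)$ and $X\triangle X_0\subseteq R\cup Z_c\subseteq A$.

We claim that $c$ is then $t$-supported by $Q_i$.

First, $|T_0|\le7n/16\le k-r$. So $Q_i=\mathrm{pad}_{k-r}(T_0)$, and we can write $Q_i=T_0\cup I$ for an initial segment $I$ of $N$. For any $Y\subseteq W_i$, the set $T=J_i\cup X\cup Y$ satisfies $T_0\subseteq T\subseteq T_0\cup A$. Hence

$$|T\cup I|\le|Q_i|+|A|\le k-1.$$

The elements of $I\setminus T$ are the lowest-numbered elements of $N\setminus T$. Therefore

$$\mathrm{pad}_{k-1}(T)\supseteq T\cup I\supseteq Q_i\cup Y.$$

With probability $h_c(X)\ge2^{-t}$ over $Y\sim W_i$, the element $c$ beats $N\setminus W_i$ at $\mathrm{pad}_{k-1}(T)$. This proves the claim.

**Summing over the blocks.** After removing the conditioning, the expected number of supported elements of $W_i$ is at least $w/8$. By Theorem 1,

$$\mathbb E\,\big|(\mathrm{Opt}(Q_i,N)\setminus Q_i)\cap W_i\big|\ge\frac{w}{64t}.$$

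The blocks are disjoint. So the union in the statement has expected size at least $bw/(64t)\ge n/(2048t)$. $\square$

### D.2 Proof of Lemma 4

**Correctness.** Every recursive call has at most $2r\le n/L$ elements. By induction on the number of elements, the tournaments return optima. The elements contracted in line 2 belong to the current optimum by Lemma 1(b), and those contracted in line 3 do so by Lemma 1(a). After contracting $F\subseteq S^\star$, the optimum becomes $S^\star\setminus F$. After dualizing, it becomes $N\setminus S^\star$. So line 4 returns the optimum of the input.

**Iterations of one call.** Consider first the algorithm without truncation, and let

$$\kappa=\frac1{2048\lceil\log_2(160\bar n)\rceil}.$$

For a given call, let $n_j$ be the number of elements at the start of iteration $j+1$ of line 2, or $0$ if there is no such iteration. Whenever SPLIT is invoked, the hypotheses of Lemma 3 hold. Hence $\mathbb E[n_j]\le(1-\kappa)^j\bar n$. In particular, by induction on the number of elements, every call terminates almost surely.

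Set $P=\lceil11\kappa^{-1}\ln\bar n\rceil=\mathcal O(\log^2\bar n)$. Whatever its input, a call starts more than $P$ iterations with probability at most $\bar n^{-10}$. The truncated algorithm reports failure as soon as any call is about to do so.

**Number of calls.** One iteration runs $\mathcal O(L^3\log\bar n)$ tournaments, each with $\mathcal O(L)$ subproblems. So in its first $P$ iterations, a call makes $\mathcal O(L^4\log^3\bar n)\le L^5$ recursive calls, for large $\bar n$. The depth of the recursion is at most $d=\log\bar n/\log L$.

The calls of the truncated algorithm can therefore be indexed by the nodes of a fixed tree with at most $2L^{5d}=2\bar n^5$ nodes. By a union bound, the failure probability is at most $2\bar n^{-5}\le1/2$. Each call does $\mathrm{poly}(\bar n)$ work outside its recursive calls, so the total time is polynomial.

**Rounds.** Let $T_j$ be the maximum number of rounds of a call at depth $j$, with $T_j=0$ for $j>d$. The tournaments of one iteration run in parallel and have $\mathcal O(\log L)$ levels. Line 3 takes at most $L^4$ rounds. Thus

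$$T_j\le L^4+P\cdot\big(\mathcal O(L^3\log\bar n)+\mathcal O(\log L)\,T_{j+1}\big)\le\mathcal O(L^4)+\mathcal O(\log^3\bar n)\,T_{j+1}.$$

Unrolling the recurrence gives

$$T_0\le L^4(\log\bar n)^{\mathcal O(d)}=2^{\mathcal O\left(\log L+\frac{\log\bar n\log\log\bar n}{\log L}\right)}=2^{\mathcal O(\sqrt{\log\bar n\log\log\bar n})}.\qquad\square$$

## E Missing Proofs from Section 4

### E.1 Proof of Lemma 5

Let $N=\{1,\dots,n\}$ and define

$$F(S)=\max_{|B|=k}\Big\{g(B)-M\sum_{i\in S\triangle B}i\Big\},\qquad f(S)=F(S)-F(\emptyset)+2Mn|S|.$$

**Gross substitutes.** We use the following facts from [14, Chapter 6].

- A function satisfying (1), extended by $-\infty$ to $\mathbb Z^n$, is $M^\natural$-concave.
- Separable concave functions on $\mathbb Z^n$ are $M^\natural$-concave.
- $M^\natural$-concavity is preserved by integer supremal convolution (when the result is never $+\infty$), by restriction to a box, and by adding an affine function.

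The function $F$ is the restriction to $\{0,1\}^n$ of the convolution of $g$ with $x\mapsto-M\sum_i i\,|x_i|$. So $f$ is $M^\natural$-concave on $\{0,1\}^n$, which is equivalent to gross substitutes [8].

**Monotonicity.** Adding an element changes $F$ by at most $Mn$, so $f$ is strictly increasing.

**Evaluation.** The sum $\sum_{i\in S\triangle B}i$ has a unique minimizer $B(S)$ among $k$-sets. It is $\mathrm{pad}_k(S)$ if $|S|\le k$, and otherwise it is $S$ without its $|S|-k$ lowest-numbered elements. Any other $k$-set pays an additional penalty of at least $M$, which exceeds the range of $g$. So the maximum defining $F(S)$ is attained at $B(S)$.

It follows that $f(S)$ is determined by $g(B(S))$ and $g(B(\emptyset))$. When $|S|=k$ we have $B(S)=S$ and $F(S)=g(S)$, so $f-g$ is constant on $k$-sets. $\square$

### E.2 Proof of Theorem 4

We use [12, Theorem 5 and Appendix E.3]. It gives a family of monotone gross substitutes functions with values in $[0,n]$ that has the following property for $k=\log^4n$. Any algorithm that queries only sets of size $\mathcal O(k)$, and obtains a $1/\log n$ approximation with constant probability, needs $\Omega(\log n/\log\log n)$ rounds.

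Let $g$ be the restriction of such a function to $k$-sets, and let $f$ be given by Lemma 5 with $M=n+1$. An exact algorithm for $f$ with arbitrary queries can be simulated, in the same number of rounds, by querying $g$ on $k$-sets. Since $f$ is strictly increasing, an optimal feasible set for $f$ has size $k$. Since $f-g$ is constant on $k$-sets, that set is also optimal for $g$. The lower bound therefore applies to the exact algorithm. $\square$
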